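# On the Limits of Transformer Feed-Forward Layers in Nonlinear In-Context Learning: One Gradient Step per Layer Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Feed-forward layers let a Transformer with linear attention learn nonlinear functions in context, by supplying the features on which attention runs gradient descent. We prove that a deep model cannot put them to better use unless its attention state is comparable in size to the whole prompt. Consider random polynomials of fixed degree in $d$ variables, with $m$ leading coefficients, and prompts of $n=\delta m$ examples. Among all Transformers with $L$ linear attention layers, *arbitrary* feed-forward maps, and $o(nd)$ bits of state per layer, the optimal limiting normalized loss is exactly
$$\frac{1}{1+\delta+\cdots+\delta^L}.$$
One kernel gradient step per layer attains this value, and the threshold $nd$ is sharp. Consequently, depth is an exponentially expensive substitute for width. For quadratic targets with $n=m$, loss $\varepsilon$ takes $\Theta(1/\varepsilon)$ blocks at every width from $5d+3$ to nearly $d^{3/2}$, but only $O(\log(1/\varepsilon))$ blocks at width $d^2+1$. We also prove the corresponding law for noisy tasks with general features. It determines, up to one layer, the optimal risk for rotation-invariant Gaussian targets.

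## 1 Introduction

A Transformer performs *in-context learning* (ICL) when it predicts $f(x_{\mathsf{query}})$ from a prompt of examples $(x_i,f(x_i))$ with its weights held fixed (Garg et al., 2022). For linear $f$, a layer of *linear self-attention* (LSA) can execute a gradient step (von Oswald et al., 2023), and this is the best that one such layer can do (Ahn et al., 2023; Mahankali et al., 2024).

Sun, Jadbabaie and Azizan (2025) took this picture to nonlinear targets. They showed that LSA needs feed-forward layers to learn them, and that a single block must be as wide as the number of features. They then avoided this width requirement with a deep, narrow model that runs block-coordinate descent, and asked how features should best be allocated across layers.

Behind this lies a more basic question: what is the best learner that a deep model can implement? Its feed-forward layers could choose features adaptively, transform the labels, or build a preconditioner, so studying any one algorithm cannot give the answer. In this work, we compute the optimum over all feed-forward maps, at every depth.

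The starting point is a property of nonlinear tasks. In a linear task, an attention head that fits the input can also hold the entire Hessian of the regression problem. In a quadratic task, a head of width $O(d)$ holds $O(d^2)$ numbers, whereas an informative prompt has order $d^3$. We show that throughout this gap, an attention layer is worth exactly one gradient step.

### 1.1 Our contributions

- In Section 3, we determine the optimal loss for noiseless polynomial ICL. The lower bound is non-asymptotic and places no restriction on the feed-forward layers, the embedding dimension, or the number of heads. It restricts only the size of the attention state, and the threshold for that size is optimal.
- In Section 4.1, we derive an exponential separation in depth between narrow and wide bilinear Transformers.
- In Section 4.2, we treat noisy tasks whose features satisfy a concentration condition. These include infinite-dimensional targets.

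### 1.2 Related works

Work on nonlinear ICL has largely proceeded by construction (Sun et al., 2025; Ching et al., 2026). For linear tasks, Fu et al. (2024) implement Newton iterations, and Bordelon et al. (2026) derive depth scaling laws within a reduced linear-attention model. Closest to our viewpoint, Raj and Reddy (2026) regard linear attention as communication through pooled statistics. For Gaussian priors, they find no benefit from depth at a fixed total budget, using linear measurements and an infinite context. We allow all statistics and keep the number of examples per feature finite.

Celentano et al. (2020) find the optimal error among *first-order* methods with Gaussian designs, and our step sizes come from the optimal polynomials of Pedregosa and Scieur (2020). Arjevani and Shamir (2015) prove multi-round communication lower bounds under a structural assumption on the algorithm, and ask for bounds without it. For unrestricted one-pass learners, memory lower bounds for linear regression are due to Sharan et al. (2019), Dagan et al. (2019) and OpenAI (2026). These give orders of growth, at memory quadratic in the dimension. Polynomial features behave differently. They lie on a $d$-dimensional variety in $\mathbb R^m$, their law is not rotation invariant, and the threshold is of order $m^{1+1/p}$ at degree $p$, far below $m^2$.

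Our proofs borrow several ideas. Conditionally independent replicas and inverse Gram determinants appear in the regression bounds of OpenAI (2026), with predecessors in Sharan et al. (2019) and Drury (1984). Wu et al. (2026) use a smoothed entropy as a potential. We also use the comparison of internal and external information (Barak et al., 2010), and Fisher information under communication constraints (Barnes et al., 2020). Other tools are credited where they occur.

## 2 Problem Setting

### 2.1 In-context learning

We adopt the polynomial task of Sun et al. (2025). Fix $p\ge2$ and let $d\ge 2p$. The target $f$ is a polynomial of degree $p$ on $\mathbb R^d$ whose monomial coefficients are i.i.d. $\mathcal N(0,1)$. The inputs $x_1,\dots,x_n,x_{\mathsf{query}}$ are i.i.d. $\mathcal N(0,I_d)$, and $y_i=f(x_i)$. The prompt $Z\in\mathbb R^{(\bar d+1)\times(n+1)}$ has columns $z_i=(1,x_i,\mathbf 0,y_i)$, with the query's label replaced by $0$.

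Almost all monomials are multilinear of degree $p$. We write
$$\phi(x)=\Big(\prod_{j\in S}x[j]\Big)_{|S|=p}\in\mathbb R^m,\qquad m=\binom dp,\qquad f(x)=\langle w,\phi(x)\rangle+f_{\rm rest}(x).$$
Then $w\sim\mathcal N(0,I_m)$, $\mathbb E[\phi\phi^\top]=I_m$, and $\mathbb E f_{\rm rest}(x)^2=O(m/d)$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p$. We write $\mathsf H$, $\mathsf h$, $\mathsf I$ and $\mathsf D$ for entropy, differential entropy, mutual information and relative entropy, all in nats.

### 2.2 Transformer architecture

- **Attention layer.** With the mask $\mathbf M=\mathrm{diag}(I_n,0)$, a multi-head LSA layer is
$$\mathsf{attn}(Z)=Z+\frac1n\sum_h \mathbf P_hZ\mathbf MZ^\top\mathbf Q_hZ .$$
Take rank factorizations $\mathbf P_h=\mathbf P_h'\mathbf P_h''$ and $\mathbf Q_h=\mathbf Q_h'\mathbf Q_h''$. Tokens interact only through the sums $\frac1n\sum_{i\le n}(\mathbf P_h''z_i)(\mathbf Q_h'^\top z_i)^\top$. We call these sums the *state*. Its *size* is $s=\sum_h\operatorname{rank}\mathbf P_h\cdot\operatorname{rank}\mathbf Q_h$, which is at most $(\bar d+1)^2$ for one head.
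- **Feed-forward layer.** This is any measurable map applied to each column. It may read the label, change the dimension, and depend on the position.

We consider the following models.

- The class $\mathcal T(L,B)$ has $L$ attention layers, with feed-forward layers before, between and after them. Each state is accumulated in $\ell$-bit fixed-point registers with $s\ell\le B$. That is, the summands are rounded to a grid and added modulo $2^\ell$ grid steps. All other operations are exact.
- A **bilinear Transformer** (Sun et al., 2025) is a stack of blocks in exact arithmetic. A block is a bilinear layer followed by one LSA head. The bilinear layer adds to each non-label row a product of two linear forms in the non-label rows.

A sequence of exact-arithmetic models is *regular* if it has a bounded number of LSA, bilinear, ReLU or SwiGLU layers, and its dimensions and weights are polynomially bounded in $d$. Rounding turns a regular model with state size $s$ into a member of $\mathcal T(L,O(s\log d))$ at negligible cost (Lemma 10). Our lower bounds therefore apply to regular models too.

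### 2.3 In-context learning objective

The prediction $\hat y$ is the last entry of the final query column, and by convention it estimates $-y_{\mathsf{query}}$. We normalize the loss so that the zero predictor has loss one:
$$\mathcal L(\mathsf{TF})=\mathbb E(\hat y+y_{\mathsf{query}})^2\big/\,\mathbb E\,y_{\mathsf{query}}^2 .$$
We abbreviate $R_L(\delta)=1+\delta+\cdots+\delta^L$.

## 3 Optimal Polynomial In-context Learning

### 3.1 Limitations of a small attention state

Our main result bounds every model whose state is much smaller than the prompt.

**Theorem 1.** *For all $n,L,B\ge1$, every $\mathsf{TF}\in\mathcal T(L,B)$ satisfies*
$$\mathcal L(\mathsf{TF})\ \ge\ \frac1{R_L(n/m)}-C\Big(\frac{B+m}{md}\Big)^{1/125}.$$

The exponent has not been optimized. The complete proof is in Appendix B, and it has three steps.

**Step 1: a Transformer is a protocol.** Reveal $f_{\rm rest}$, and divide the examples among $K$ players holding $N$ each, padding with unused examples if necessary. Let $\mathcal D_k$ be the data of player $k$.

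In round $t$, each player announces its tokens' contribution $M_{t,k}$ to the state of layer $t$. This takes $B$ bits. Let $G_t$ be the list of messages from the first $t$ rounds. By induction on the layers, $M_{t+1,k}$ is a function of $(\mathcal D_k,G_t)$, and $\hat y$ is a function of $(x_{\mathsf{query}},G_L)$. This also holds under a causal mask, so our lower bounds cover that case.

A *partial transcript* $G$ consists of some $G_t$ and a subset of the next round's messages. Each event $\{G=g\}$ is a product set in the players' data, and these data are independent given $w$. Hence:

> **(R)** Given $(w,G)$, the data $\mathcal D_1,\dots,\mathcal D_K$ are independent. Appending another player's message to $G$ does not change the conditional law of $\mathcal D_k$.

**Step 2: a perturbation that one player cannot see.** We measure progress by how much a small isotropic perturbation of $w$ raises its entropy given the transcript. A player's data are unchanged by a perturbation that vanishes on its inputs. The next lemma lets us treat such a perturbation as isotropic.

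**Lemma 2.** *Let $q\ge2$, $1\le N\le m/(q+1)$ and $1\le r\le c\tau^5d$ be integers, where $0<\tau\le1/(q+1)$. Let $X$ consist of $N$ independent inputs, and let $\Pi_X$ project onto the orthogonal complement of their feature vectors. Given $X$, draw $v\sim\mathcal N(0,\frac{m}{m-N}\Pi_X)$. Then every random variable $U$ satisfies*
$$\mathbb E\,\mathsf D\big(P_{v|U}\,\|\,\mathcal N(0,I_m)\big)\le\frac q{q-1}\Big(\mathsf I(v;U\mid X)+\frac{\mathsf I(X;U)}r\Big)+C\tau m .$$

The proof is in Appendix A. The factor $q/(q-1)\approx1+N/m$ produces the exact constant in Theorem 1, and the range $r\asymp d$ produces the threshold $md$.

**Step 3: counting progress.** Lemma 2 implies that all messages of a player, through round $t+1$, contribute at most about $N/m$ times the potential after round $t$. Summing over the players gives, up to small errors, $\Delta_{t+1}\le\Delta_0+(n/m)\Delta_t$. This recursion generates $R_L(n/m)$.

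### 3.2 Optimality of kernel gradient descent

The bound is attained by stacking the block of Sun et al. (2025) with suitable step sizes.

**Theorem 3.** *Fix $L$, and let $d\to\infty$ with $n/m\to\delta\in(0,\infty)$. There is a regular Transformer of state size $m$ whose $t$-th attention layer takes one gradient step on $\frac1{2m}\sum_i(\langle\hat w,\phi(x_i)\rangle-y_i)^2$, with step size $1/\lambda_t$, where*
$$\lambda_t=1+\delta+2\sqrt\delta\,\cos\frac{\pi t}{L+1},\qquad t=1,\dots,L.$$
*Its loss tends to $1/R_L(\delta)$. For $p=2$ it is a bilinear Transformer with $L$ blocks. Consequently, there is $C'=C'(p,L,\delta)$ such that, whenever $C'm\log d\le B=o(nd)$,*
$$\inf_{\mathsf{TF}\in\mathcal T(L,B)}\mathcal L(\mathsf{TF})\ \longrightarrow\ \frac1{1+\delta+\cdots+\delta^L}.$$

This settles the allocation question in this regime. No ordering of the features, even one that depends on the prompt, improves on using all of them in every layer. It is enough for the feed-forward layers to compute the features once.

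**Remark 1.** For $L=1$, the unnormalized optimum is about $m^2/(m+n)$. Theorem 2 of Sun et al. (2025) states an unnormalized loss of order $d^2/n$, but its proof evaluates the covariance of the feature–label product as the outer product of its mean. The order $d^2/n$ is correct for the normalized loss. We do not use that theorem.

### 3.3 Sharpness of the threshold

Even with access to the full prompt, the limiting loss is at least $(1-\delta)_+$. One layer approaches this value once the state is proportional to the prompt.

**Proposition 4.** *Let $n/m\to\delta\in(0,\infty)$. For every $\varepsilon>0$, there are a constant $C'$ and models in $\mathcal T(1,C'nd)$ with $\limsup\mathcal L\le(1-\delta)_++\varepsilon$.*

Since $1/R_L(\delta)>(1-\delta)_+$, the condition $B=o(nd)$ cannot be weakened to $B=O(nd)$. Theorem 3 and Proposition 4 are proved in Appendix C.

## 4 Narrow Transformers and General Tasks

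### 4.1 Depth as a substitute for width

We can now say what it costs to replace a wide model by a narrow one.

**Corollary 5.** *Let $p=2$, $n/m\to1$, and fix $\varepsilon\in(0,1)$. Consider regular bilinear Transformers with $\limsup\mathcal L\le\varepsilon$.*

1. *If $\bar d=o(d^{3/2}/\sqrt{\log d})$, at least $1/\varepsilon-1$ blocks are necessary.*
2. *If $\bar d=5d+3$, then $2\lceil1/\varepsilon\rceil$ blocks suffice.*
3. *If $\bar d=d^2+1$, then $\lceil2\log_2(2/\varepsilon)\rceil$ blocks suffice.*

By Theorem 1, the first statement also holds for arbitrary feed-forward layers with $O(\log d)$-bit registers. The proof is in Appendix C.

### 4.2 Learning general nonlinear functions in-context

Neither polynomial features nor Gaussian inputs are essential. For any input distribution, consider
$$f(x)=f_0(x)+\langle w,\phi(x)\rangle+\langle u,\psi(x)\rangle,\qquad y_i=f(x_i)+\sigma\xi_i .$$
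Here $w\in\mathbb R^m$, $u$ and the $\xi_i$ are independent standard Gaussians, $u$ has any finite dimension, and $f_0$ is any independent random function. The map $\phi$ now lists the features that the prompt can partly resolve, and $\psi$ lists those too weak to resolve. We let $m\to\infty$ at most polynomially in $d$, and assume:

- **(A1)** $\|\phi(x)\|=1$, $\mathbb E[\phi\phi^\top]=I_m/m$ and $\mathbb E[\phi\psi^\top]=0$.
- **(A2)** For each $\tau>0$ there is $c_\tau>0$ such that $\mathbb P(|\phi^\top H\phi-\operatorname{tr}H/m|>\tau)\le2e^{-c_\tau d}$ for all $0\preceq H\preceq I$.
- **(A3)** $\|\psi(x)\|^2=b$ and $m\,\|\mathbb E[\psi\psi^\top]\|_{\rm op}\to0$.

The numbers $\sigma>0$ and $b\ge0$ are fixed, or converge to such values. Let $\mathcal R(\mathsf{TF})=\mathbb E(\hat y+f(x_{\mathsf{query}}))^2$, and define
$$\mathcal E_0=1,\qquad \mathcal E_{t+1}=\Big(1+\frac{\delta}{\sigma^2+b+\mathcal E_t}\Big)^{-1}. \tag{1}$$

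**Theorem 6.** *Assume (A1)–(A3), fix $L$, and let $n/m\to\delta\in(0,\infty)$. If $B=o(nd)$, every sequence in $\mathcal T(L,B)$ has $\liminf\mathcal R\ge b+\mathcal E_L$. If $f_0=0$, this value is attained with $B=O(m\log d)$.*

For example, let $x$ be uniform on the unit sphere. Let $\phi_k(x)$ list an orthonormal basis of the spherical harmonics of degree $k$, scaled to be a unit vector. Every centered, rotation-invariant Gaussian target with continuous covariance has the form
$$f=\sum_{k\ge0}\sqrt{a_k}\,\langle w_k,\phi_k\rangle$$
with independent standard Gaussian vectors $w_k$. Infinitely wide networks with Gaussian weights are examples.

**Corollary 7.** *For such a target, suppose that $(a_k)$ converges in $\ell^1$ as $d\to\infty$, and that $a_p=1$. Let $\sigma>0$, $n/\dim\phi_p\to\delta\in(0,\infty)$ and $b=\lim\sum_{k>p}a_k$. With $o(nd)$ bits of state, $L$ layers have limiting risk at least $b+\mathcal E_L$. This risk is attained with $L+1$ layers, and with $L$ layers if $a_0=\dots=a_{p-1}=0$.*

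The fixed point of (1) gives the learning curve of optimally tuned kernel ridge regression (Xiao et al., 2022). Thus each layer performs one iteration of the equation that defines this curve. Both results are proved in Appendix D.

## 5 Conclusion and Future Work

We determined the best loss that a deep linear-attention Transformer can reach on polynomial tasks when its state is smaller than its prompt, and extended the result to general noisy tasks. Feed-forward layers are needed to produce the features, but no choice of them makes an attention layer worth more than one gradient step.

Several questions remain open. The error in Theorem 1 is additive, so it does not address exponentially small losses. Corollary 5 leaves out the widths between $d^{3/2}$ and $d^2$. Finally, softmax attention retains the whole prompt and so falls outside our argument.

## A Proof of Lemma 2

We need negative moments, of order proportional to $d$, of the distance from a feature vector to a subspace. Write $P_V$ for the orthogonal projection onto $V$.

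**Lemma 8.** *Let $\phi$ be the polynomial feature map and $0<\tau\le1/2$.*

*(a) If $0\preceq H\preceq I$, then $\mathbb P(|\phi^\top H\phi-\operatorname{tr}H|>\tau m)\le Ce^{-c\tau^2d}$.*

*(b) If $\dim V\ge\tau m$ and $1\le r\le c\tau^5d$, then $\mathbb E\|P_V\phi\|^{-r}\le(\dim V)^{-r/2}e^{2\tau r}$.*

We prove this in Appendix A.1. Put $\alpha=N/m$. After rescaling, we may assume that $v$ has conditional law $\nu_X=\mathcal N(0,\Pi_X)$, and compare it with $\gamma=\mathcal N(0,(1-\alpha)I_m)$.

Let $\mathrm{Gr}(X)$ be the Gram determinant of the feature vectors of $X$, and write $(m)_N=m(m-1)\cdots(m-N+1)$. The determinant is the product of the squared distances from each vector to the span of its predecessors. These distances are almost surely positive by Lemma 8(b), so isotropy gives $\mathbb E\,\mathrm{Gr}(X)=(m)_N$.

Let $X^1,\dots,X^q$ be independent copies of $X$. Since $m-qN\ge\tau m$, applying Lemma 8(b) to each distance in turn gives
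$$\mathbb E\,\mathrm{Gr}(X^1,\dots,X^q)^{-r/2}\le(m)_{qN}^{-r/2}\,e^{2\tau rm}. \tag{2}$$

**Step 1: a reference measure.** Define
$$W(X)=\big((m)_N/\mathrm{Gr}(X)\big)^{r/2},\qquad \rho=\mathbb E\big[W(X)\,\nu_X^{\otimes r}\big].$$
The measure $\rho$ is finite by Lemma 8(b), and $\mathbb E\log W\ge0$ by Jensen's inequality. We claim that $F=d\rho/d\gamma^{\otimes r}$ exists and that
$$\log\int F^q\,d\gamma^{\otimes r}\le\frac{qr}2\log m+2\tau rm. \tag{3}$$

For $\eta>0$, let $\nu_{X,\eta}$ be the centered Gaussian with precision matrix $I+(I-\Pi_X)/\eta$. Put $a=(1-q\alpha)/(1-\alpha)>0$. Identifying measures with their densities, Gaussian integration gives
$$\Big(\int\gamma^{1-q}\prod_{j=1}^q\nu_{X^j,\eta}\Big)^2=\frac{(1+1/\eta)^{qN}(1-\alpha)^{(q-1)m}}{\det\big(aI+\eta^{-1}\sum_j(I-\Pi_{X^j})\big)} .$$
The matrix $\sum_j(I-\Pi_{X^j})$ has rank $qN$, and its nonzero eigenvalues have product $\mathrm{Gr}(X^1,\dots,X^q)/\prod_j\mathrm{Gr}(X^j)$. So the last display is at most
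$$(1+\eta)^{qN}\,\frac{(1-\alpha)^{q(m-N)}}{(1-q\alpha)^{m-qN}}\cdot\frac{\prod_j\mathrm{Gr}(X^j)}{\mathrm{Gr}(X^1,\dots,X^q)} .$$

Define $\rho_\eta$ and $F_\eta$ using $\nu_{X,\eta}$ in place of $\nu_X$. Expanding the $q$-th power and applying (2) yields
$$\int F_\eta^q\,d\gamma^{\otimes r}\le\left[(1+\eta)^{qN}\,\frac{\big((1-\alpha)^{m-N}(m)_N\big)^q}{(1-q\alpha)^{m-qN}(m)_{qN}}\right]^{r/2}e^{2\tau rm}.$$
For $j<m$, comparing $\log(m)_j$ with $\int_{m-j}^m\log x\,dx$ shows that
$$(m/e)^j\le(1-j/m)^{m-j}(m)_j\le m\,(m/e)^j .$$
Hence the fraction in brackets is at most $m^q$. As $\eta\to0$, the measures $\rho_\eta$ converge weakly to $\rho$. Weak compactness of balls in $L^q$ then proves (3).

**Step 2: replicas.** Given $(X,U)$, draw $r$ independent copies of $v$, and let $\mu_U$ be their joint law given $U$ alone. Compare the conditional law of $X$ and the copies, given $U$, with the finite measure $W(X)P_X\otimes\nu_X^{\otimes r}$. The chain rule and data processing give
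$$\mathbb E\,\mathsf D(\mu_U\|\rho)\le\mathsf I(X;U)+r\,\mathsf I(v;U\mid X)-\mathbb E\log W\le\mathsf I(X;U)+r\,\mathsf I(v;U\mid X).$$
We may assume that the right side is finite. By Jensen's inequality,
$$(q-1)\int\log F\,d\mu_U\le\mathsf D(\mu_U\|\rho)+\log\int F^{q-1}d\rho .$$
Since $\mathsf D(\mu_U\|\gamma^{\otimes r})=\mathsf D(\mu_U\|\rho)+\int\log F\,d\mu_U$, we obtain
$$\mathsf D(\mu_U\|\gamma^{\otimes r})\le\frac q{q-1}\mathsf D(\mu_U\|\rho)+\frac1{q-1}\log\int F^q\,d\gamma^{\otimes r}.$$
The left side is at least $r\,\mathsf D(P_{v|U}\|\gamma)$, because $\gamma^{\otimes r}$ is a product measure. Take expectations, divide by $r$, and use (3). Finally, $\log m\le C\tau m$, because $\tau\ge d^{-1/5}$ and $m\ge d$. ∎

### A.1 Proof of Lemma 8

**Part (a).** Write $x=\|x\|\omega$, so that $\phi^\top H\phi=\|x\|^{2p}\,\phi(\omega)^\top H\phi(\omega)$ is a product of independent factors. The vector $\phi(\omega)$ is a coordinate projection of $\omega^{\otimes p}$. Thus the second factor lies in $[0,1]$ and is $2p$-Lipschitz on the unit sphere.

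By Lévy's inequality, this factor is within $\tau$ of its mean, except with probability $Ce^{-c\tau^2d}$. The same holds for $\|x\|^{2p}/\mathbb E\|x\|^{2p}$ by $\chi^2$ concentration. Since $\mathbb E\|x\|^{2p}\le Cm$ and $\mathbb E[\phi^\top H\phi]=\operatorname{tr}H$, the claim follows.

**Part (b).** We first prove, by induction on $p$, the cruder estimate
$$\mathbb E\|P_V\phi\|^{-r}\le(C\tau^{-2p}/m)^{r/2}\qquad\text{for }\dim V\ge\tau m,\quad 0<r\le c\tau d. \tag{4}$$
The elimination below is in the spirit of the echelon trees of Anari et al. (2018). The case $p=0$ is trivial.

Identify vectors with multilinear polynomials. The derivative $\partial_i$ is then a contraction into $\mathbb R^{m'}$, where $m'=\binom{d-1}{p-1}=pm/d$. Moreover, $\sum_i\|\partial_ig\|^2=p\|g\|^2$.

Put $h=\lceil\tau d/(2p)\rceil$ and $V_0=V$. For $j=1,\dots,h$, choose $i_j$ to maximize the Frobenius norm of the restriction $D_j=\partial_{i_j}|_{V_{j-1}}$, and let $V_j=\ker D_j$. Then
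$$\dim V_{j-1}\ge\tau m-(h-1)m'\ge\tau m/2,\qquad\|D_j\|_F^2\ge\frac pd\dim V_{j-1}\ge\tau m'/2 .$$
In particular, the indices $i_j$ are distinct, and $D_jD_j^\top$ has at least $\tau m'/4$ eigenvalues that are at least $\tau/4$.

Polynomials in $V_{j-1}$ do not involve $x[i_1],\dots,x[i_{j-1}]$. The projection of $\phi(x)$ onto $V_{j-1}\cap V_j^\perp$ therefore has the form $x[i_j]\,b_j+b_j'$, where $b_j$ and $b_j'$ do not depend on $x[i_1],\dots,x[i_j]$. Here $b_j=D_j^\top\phi'$, and $\phi'$ is the feature vector of degree $p-1$ in the variables other than $x[i_j]$. The induction hypothesis, applied to the eigenspace just described, gives
$$\mathbb E\|b_j\|^{-2r}\le(C\tau^{-2p+1}/m')^r .$$

Let $\mu_j=-\langle b_j,b_j'\rangle/\|b_j\|^2$. By orthogonality and the AM–GM inequality,
$$\|P_V\phi\|^2\ge\sum_j\|b_j\|^2(x[i_j]-\mu_j)^2\ge h\prod_j\|b_j\|^{2/h}\prod_j|x[i_j]-\mu_j|^{2/h}.$$
For a standard Gaussian $g$, we have $\sup_\mu\mathbb E|g-\mu|^{-1/2}\le C$. Hence $\mathbb E|g-\mu|^{-t}\le C^{2t}$ for $0<t\le1/2$. For small $c$ we have $2r/h\le1/2$, and integrating $x[i_1],x[i_2],\dots$ in this order gives $\mathbb E\prod_j|x[i_j]-\mu_j|^{-2r/h}\le C^r$. The Cauchy–Schwarz and Hölder inequalities now yield
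$$\mathbb E\|P_V\phi\|^{-r}\le\big(C\tau^{-2p+1}/(hm')\big)^{r/2}.$$
Since $hm'\ge\tau m/2$, this proves (4).

To finish, let $Y=\|P_V\phi\|^2/\dim V$. By part (a), $\mathbb P(Y<1-\tau)\le Ce^{-c\tau^4d}$. Splitting on this event and using Cauchy–Schwarz with (4), we get
$$\mathbb EY^{-r/2}\le(1-\tau)^{-r/2}+C(C\tau^{-2p})^{r/2}e^{-c\tau^4d/2}.$$
If $1\le r\le c'\tau^5d$ with $c'$ small enough, this is at most $e^{\tau r}+\tau\le e^{2\tau r}$. ∎

## B Proof of Theorem 1

We use the following variant of the continuity of entropy due to Polyanskiy and Wu (2016).

**Lemma 9.** *Let $\mathbb E\|w\|^2=m$, let $G$ take finitely many values, and let $z\sim\mathcal N(0,I_m)$ be independent of $(w,G)$. Suppose that $\mathbb E\,\mathsf D(P_{v|w,G}\|\mathcal N(0,I_m))\le\omega m$. If $\omega,\beta\in(0,1]$, then*
$$|\mathsf h(w+\beta v\mid G)-\mathsf h(w+\beta z\mid G)|\le4m\sqrt{\omega\log(e/\beta)} .$$

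*Proof.* Put $S=w+\beta z$ and $S'=w+\beta v$. The density of $S$ given $G$ is $(2\pi\beta^2)^{-m/2}e^{-g^2}$, where
$$g(s)^2=-\log\mathbb E\big[e^{-\|s-w\|^2/2\beta^2}\mid G\big].$$
Let $\mathbb E_s$ denote expectation under the corresponding tilted law of $w$. Then $\nabla g^2=\mathbb E_s[s-w]/\beta^2$. Also $\mathbb E_s\|s-w\|^2\le2\beta^2g^2$, since the tilt has nonnegative relative entropy. So $g$ is $1/(\sqrt2\beta)$-Lipschitz.

Talagrand's (1996) inequality states that $W_2^2(\mu,\mathcal N(0,I))\le2\,\mathsf D(\mu\|\mathcal N(0,I))$. Applied conditionally on $(w,G)$, it gives a coupling with $\mathbb E(g(S')-g(S))^2\le\omega m$. The Gaussian maximum-entropy bound gives
$$\mathbb Eg(S)^2=\mathsf h(S\mid G)-\tfrac m2\log(2\pi\beta^2)\le m\log(e/\beta).$$
Finally,
$$\mathsf h(S'\mid G)-\mathsf h(S\mid G)=\mathbb Eg(S')^2-\mathbb Eg(S)^2-\mathbb E\,\mathsf D(P_{S'|G}\|P_{S|G}),$$
and the last expectation lies in $[0,\omega m]$ by data processing. Cauchy–Schwarz completes the proof. ∎

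**Reduction and parameters.** Let $\delta=n/m$ and $\beta=((B+m)/(md))^{1/125}$. We may assume that $\beta$ is smaller than a suitable constant. Note that $m\ge d\ge\beta^{-125}$.

Fix $f_{\rm rest}$, consider the protocol of Section 3.1, and put $\hat w=\mathbb E[w\mid G_L]$ and $\mathcal E=\mathbb E\|w-\hat w\|^2/m$. The query is independent of $(w,G_L)$, so the unnormalized loss is at least $m\mathcal E$. Since $\mathbb Ey_{\mathsf{query}}^2=m(1+O(1/d))$, it suffices to prove
$$\mathcal E\ge1/R_L(\delta)-C\beta. \tag{5}$$

This is trivial if $R_L(\delta)>1/\beta$. It also holds if $R_L(\delta)\le1/\beta<L$. In that case $\delta<1$ and $1/R_L(\delta)\le1-\delta+1/(L+1)$, while $\mathcal E\ge1-\delta$ because the prompt reveals only $n$ linear functionals of $w$.

So assume $L,R_L(\delta)\le1/\beta$, which also gives $\delta\le1/\beta$. Choose
$$q=\lceil\beta^{-3}\rceil,\quad N=\Big\lfloor\frac m{q+1}\Big\rfloor,\quad K=\Big\lceil\frac nN\Big\rceil,\quad\tau=\beta^{20},\quad r=\lfloor c\tau^5d\rfloor .$$
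Then $r\ge1$ and $K\le\delta(q+2)+1$. Therefore
$$K\le C\beta^{-4},\qquad\frac K{q-1}\le\delta+C\beta^2,\qquad\frac{KLB+m}r\le C\beta^{20}m. \tag{6}$$
Every partial transcript has entropy at most $KLB$.

**The potential.** Let $S=w+\beta z$ with an independent $z\sim\mathcal N(0,I_m)$. For a partial transcript $G$, define
$$\Delta(G)=\mathsf h(S\mid G)-\mathsf h(w\mid G),\qquad\Delta_t=\Delta(G_t),\qquad\Delta_0=\tfrac m2\log(1+\beta^2).$$
Appending a message $M$ changes the potential by
$$\Delta(G,M)-\Delta(G)=\mathsf H(M\mid S,G)-\mathsf H(M\mid w,G). \tag{7}$$
This is nonnegative, because $S$ is independent of $M$ given $(w,G)$.

Order the messages by round and then by player. The *cost* of $M$ is the quantity (7) with $G=G^M$, the list of all earlier messages. Let $\kappa_{t,k}\ge0$ be the total cost of player $k$'s messages in $G_t$. Then
$$\Delta_t=\Delta_0+\sum_k\kappa_{t,k}. \tag{8}$$

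**Changing the perturbation.** Fix $k$ and $t<L$. Let $X$ be the inputs of player $k$, and draw $v$ as in Lemma 2 using fresh randomness. Put $S'=w+\beta v$, and define $\Delta'$ with $S'$ in place of $S$. The identity (7) also holds for $\Delta'$ and $S'$.

Apply Lemma 2 with $U=(w,G)$. Here $\mathsf I(v;U\mid X)=0$ and $\mathsf I(X;U)\le\mathsf H(G)$. By (6) and Lemma 9, every partial transcript satisfies
$$|\Delta'(G)-\Delta(G)|\le C\beta^9m. \tag{9}$$

**One round.** Now take $G=(G_t,M_{t+1,k})$ and $U=(S',G)$. We estimate the three quantities in Lemma 2.

*(i) The left side.* The map $(v,w)\mapsto(v,S')$ preserves volume, so $\mathsf h(v\mid U)=\mathsf h(v\mid w,G)-\Delta'(G)$. Since $\mathbb E\|v\|^2=m$,
$$\mathbb E\,\mathsf D(P_{v|U}\|\mathcal N(0,I_m))=\mathsf h(z)-\mathsf h(v\mid U)\ge\Delta'(G).$$

*(ii) Information about the inputs.* We have $\mathsf I(X;S')\le\mathsf h(S')-\mathsf h(w)\le m$. Hence $\mathsf I(X;U)\le m+KLB$.

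*(iii) Information about the perturbation.* Given $X$, the labels of player $k$ are independent of $v$. Also, $M_{t+1,k}$ is a function of $(\mathcal D_k,G_t)$. Thus
$$\mathsf I(v;U\mid X)\le\mathsf I(v;S'\mid\mathcal D_k)+\mathsf I(v;G_t\mid S',\mathcal D_k).$$
Given $\mathcal D_k$, the vector $w$ is Gaussian with covariance $\Pi_X$. The first term is therefore
$$\frac{m-N}2\log\Big(1+\frac{m\beta^2}{m-N}\Big)\le\Delta_0,$$
by concavity of the logarithm.

Expand the second term over the messages $M$ in $G_t$ by the chain rule. Those of player $k$ contribute zero. By (R), any other message contributes
$$\mathsf H(M\mid S',\mathcal D_k,G^M)-\mathsf H(M\mid w,v,\mathcal D_k,G^M)\le\mathsf H(M\mid S',G^M)-\mathsf H(M\mid w,G^M),$$
which is its cost with respect to $\Delta'$. These costs add up to $\Delta'(G_t)-\Delta'(\varnothing)$, minus the $\Delta'$-costs of the $t$ messages of player $k$. Using (9) at most $2L$ times, we find
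$$\mathsf I(v;U\mid X)\le\Delta_t-\kappa_{t,k}+C\beta^8m .$$

Lemma 2, together with (6) and (9), now gives
$$\Delta(G)\le\frac q{q-1}(\Delta_t-\kappa_{t,k})+C\beta^8m .$$
The cost of $M_{t+1,k}$ is at most $\Delta(G)-\Delta_t$. Indeed, conditioning on earlier messages of the same round can only lower the first entropy in (7), and by (R) it leaves the second unchanged. Hence
$$\kappa_{t+1,k}\le\frac{\Delta_t-\kappa_{t,k}}{q-1}+C\beta^8m\le\frac{\Delta_t}{q-1}+C\beta^8m .$$

**Conclusion.** Summing over $k$ and using (6) and (8),
$$\Delta_{t+1}\le\Delta_0+(\delta+C\beta^2)\Delta_t+C\beta^4m .$$
Since $R_L'\le LR_L$ on $[0,\infty)$, we have $R_L(\delta+C\beta^2)\le(1+C\beta)R_L(\delta)$. It follows that
$$\Delta_L\le\tfrac m2\beta^2(1+C\beta)R_L(\delta).$$

On the other hand, $\Delta_L=\mathsf I(z;S\mid G_L)$. The estimate $\beta(S-\hat w)/(\beta^2+\mathcal E)$ of $z$ has mean squared error $m\mathcal E/(\beta^2+\mathcal E)$. The maximum-entropy bound thus gives $\Delta_L\ge\frac m2\log(1+\beta^2/\mathcal E)$. Because $\beta^2R_L(\delta)\le\beta$, the two bounds imply $1/\mathcal E\le(1+C\beta)R_L(\delta)$. This proves (5). ∎

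## C Proofs of Theorem 3, Proposition 4 and Corollary 5

We begin with two lemmas. Throughout, $n/m\to\delta\in(0,\infty)$.

**Lemma 10.** *For every regular sequence $\mathsf{TF}$ with $L$ attention layers and state size $s$, there are $\mathsf{TF}'\in\mathcal T(L,O(s\log d))$ with $\mathcal L(\mathsf{TF}')^{1/2}\le\mathcal L(\mathsf{TF})^{1/2}+o(1)$.*

*Proof.* By Gaussian hypercontractivity, the prompt entries and $y_{\mathsf{query}}$ are at most $d^{2p}$ in absolute value, except with probability $d^{-\omega(1)}$. Factor the attention weights by singular value decompositions. On a ball of polynomial radius, every layer has polynomially bounded values and Lipschitz constant. Hence, for a large constant $a$, registers with spacing $d^{-a}$ and range $d^a$ do not overflow, and they change the prediction by at most $1/d$.

Clip the new prediction to $[-d^{2p},d^{2p}]$. This does not increase the error on the good event, and it makes the contribution of the complement $o(1)$. ∎

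Let $\Phi$ have rows $\phi(x_i)/\sqrt m$ in the polynomial task, or rows $\phi(x_i)$ under (A1)–(A2). Put $A=\Phi^\top\Phi$. Let $\mu_\delta$ be the Marchenko–Pastur law, which has mass $(1-\delta)_+$ at zero and density $\sqrt{(4\delta-(\lambda-1-\delta)^2)_+}\big/(2\pi\lambda)$.

**Lemma 11.** *Let $y=\Phi w+\epsilon+e$. Suppose that, given the inputs, $\epsilon$ is centered and independent of $w$, with a covariance $\Sigma$ satisfying $\mathbb E\|\Sigma-\nu I\|_F^2=o(n)$. Suppose also that $\mathbb E\|e\|^2=O(n/d)$ and $\mathbb E\|e\|^4\le d^{O(1)}$. For a fixed polynomial $g$, the estimate $\hat w=g(A)\Phi^\top y$ satisfies*
$$\frac1m\mathbb E\|\hat w-w\|^2\to\int\big[(1-\lambda g(\lambda))^2+\nu\lambda g(\lambda)^2\big]\,d\mu_\delta(\lambda).$$
*The minimum of this limit over $\deg g<L$ is $\mathcal E_L$ from (1), with $\nu$ in place of $\sigma^2+b$. For $\nu=0$ it equals $1/R_L(\delta)$, and it is attained when $1-\lambda g(\lambda)=\prod_{t=1}^L(1-\lambda/\lambda_t)$.*

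*Proof.* Bai and Zhou (2008) show that the spectral distribution of $A$ converges to $\mu_\delta$ if the rows are i.i.d. with second moment $I/m$, and their quadratic forms with bounded matrices have variance $o(1)$. This holds by Lemma 8(a) or (A2), since the row norms have bounded moments.

The matrix Rosenthal inequality (Mackey et al., 2014) states that
$$\mathbb E\operatorname{tr}\Big(\sum_iY_i\Big)^k\le C_k\Big(\operatorname{tr}\Big(\sum_i\mathbb EY_i\Big)^k+\sum_i\mathbb E\operatorname{tr}Y_i^k\Big)$$
for independent $Y_i\succeq0$ and even $k$. It gives $\mathbb E\operatorname{tr}A^k=O(m)$. So all expected spectral moments converge, and $\mathbb P(\|A\|_{\rm op}>d^a)=d^{-\omega(1)}$ for each $a>0$. Taking $a$ small shows that $e$ contributes $o(m)$. By Cauchy–Schwarz, so does $\Sigma-\nu I$. The limit follows.

The measure $\lambda\,d\mu_\delta/\delta$ is the semicircle law with mean $1+\delta$ and variance $\delta$. Its $L\times L$ Jacobi matrix $J_L$ has diagonal entries $1+\delta$, adjacent entries $\sqrt\delta$, and eigenvalues $\lambda_1,\dots,\lambda_L$. If $\mathbf g$ lists the coefficients of $g$ in the orthonormal polynomials of this law, the limit equals
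$$1-2\delta\,\mathbf g_1+\delta\,\mathbf g^\top(J_L+\nu I)\mathbf g .$$
Its minimum is $1-\delta c_L$, where $c_L=[(J_L+\nu I)^{-1}]_{11}$. The Schur complement formula gives $c_L=1/(1+\delta+\nu-\delta c_{L-1})$ with $c_0=0$, which is (1).

For $\nu=0$, the recursion reads $1/\mathcal E_{t+1}=1+\delta/\mathcal E_t$. The optimality condition says that $1-\lambda g$ is orthogonal, under the semicircle law, to all polynomials of degree less than $L$. Its roots are therefore the eigenvalues of $J_L$. ∎

For the polynomial task, we apply Lemma 11 to the labels divided by $\sqrt m$, with $\epsilon=0$ and $e_i=f_{\rm rest}(x_i)/\sqrt m$. The loss of the prediction $-\langle\hat w,\phi(x_{\mathsf{query}})\rangle$ then has the same limit as $\mathbb E\|\hat w-w\|^2/m$.

**Proof of Theorem 3.** Compute $\phi$ with $\lceil\log_2p\rceil$ bilinear layers. In attention layer $t$, let $\mathbf P$ project onto the label row, and let $\mathbf Q$ be $-n/(m\lambda_t)$ times the projection onto the rows of $\phi$. The state size is $m$, and the label entry $r_i$ of each token is updated by
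$$r_i\leftarrow r_i-\frac1{m\lambda_t}\sum_{j\le n}r_j\langle\phi(x_j),\phi(x_i)\rangle. \tag{10}$$
This is the stated gradient iteration, started at zero. Its residual polynomial is $\prod_t(1-\lambda/\lambda_t)$, so Lemma 11 gives the loss. Lemma 10 and Theorem 1 give the last claim. ∎

**Proof of Proposition 4.** Fix $\eta>0$. Round each input coordinate, and each $y_i/\sqrt m$, toward zero on a fixed finite grid with mean squared error at most $\eta$. Token $i$ writes the results into its own $d+1$ registers, using a head with constant keys and queries. The query reads this state of $O_\eta(nd)$ bits.

The rounded data satisfy $\mathbb E\|\tilde\Phi-\Phi\|_F^2\le p^2\eta n$, and $\tilde y=\tilde\Phi w+e$ with $\mathbb E\|e\|^2\le(C\eta+o(1))n$. For a fixed $a>0$, the last feed-forward layer predicts with $\hat w=(\tilde A+aI)^{-1}\tilde\Phi^\top\tilde y$, where $\tilde A=\tilde\Phi^\top\tilde\Phi$. Then
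$$\|\hat w-w\|\le\|a(\tilde A+aI)^{-1}w\|+\|e\|/(2\sqrt a).$$
The $\ell^2$ distance between the singular values of $\tilde\Phi$ and $\Phi$ is at most $\|\tilde\Phi-\Phi\|_F$. So the mean square of the first term, divided by $m$, is
$$\int\frac{a^2}{(\lambda+a)^2}\,d\mu_\delta+O_{a,\delta}(\sqrt\eta)+o(1).$$
The integral tends to $(1-\delta)_+$ as $a\to0$. Choose first $a$ and then $\eta$ small. ∎

**Proof of Corollary 5.** Part 1 follows from Lemma 10 and Theorem 1, since $(\bar d+1)^2\log d=o(md)$ and $R_L(1)=L+1$.

*Part 2.* The constant row lets a bilinear layer overwrite any non-label row with a linear form in the non-label rows. It also lets an attention head add any linear form of a token to one of its rows, by using constant keys and values.

Besides $1$ and $x$, use four blocks of $d$ rows, called $x^{\odot2},\mathbf a,\mathbf b,\mathbf c$, and two rows $\rho,\rho'$. The residual is represented by $r=\rho+\mathbf 1^\top\mathbf c$. The first Transformer block computes $x^{\odot2}$ and copies the label to $\rho$. Gradient step $t$ then takes two blocks:

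- The bilinear layer writes $rx$ into the empty block $\mathbf a$, clears $\mathbf b$, and sets $\rho'=r$. Attention adds $-\frac1{2m\lambda_t}\sum_{j\le n}\mathbf a_j\langle x_j,x_i\rangle$ to $\mathbf b_i$.
- The bilinear layer adds $x\odot\mathbf b$ to $\mathbf c$ and clears $\mathbf a$. Attention adds $\frac1{2m\lambda_t}\sum_{j\le n}\rho_j'\langle x_j^{\odot2},x_i^{\odot2}\rangle$ to $\rho_i$.

Since $2\langle\phi(x),\phi(x')\rangle=\langle x,x'\rangle^2-\langle x^{\odot2},x'^{\odot2}\rangle$, these two blocks perform (10). A final block adds $r$ to the label row. With $L=\lceil1/\varepsilon\rceil-1$ steps, the limiting loss is $1/(L+1)\le\varepsilon$, and there are $2L+2$ blocks.

*Part 3.* We use the Newton–Schulz iteration, as in Fu et al. (2024). The first bilinear layer writes two copies of $\phi$, which takes $1+d+2m=d^2+1$ rows in total. Call the second copy $\mathbf a$. For $t=0,1,\dots,L-2$, attention performs
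$$\mathbf a_i\leftarrow\mathbf a_i-\frac{2^{t-3}}m\sum_{j\le n}\mathbf a_j\langle\phi(x_j),\mathbf a_i\rangle .$$
After $t$ updates, $2^{t-2}\mathbf a_i=g_t(A)\phi(x_i)$, where $g_0=1/4$ and $g_{t+1}=2g_t-\lambda g_t^2$. Thus $1-\lambda g_t=(1-\lambda/4)^{2^t}$.

Block $L$ outputs $-2^{L-3}m^{-1}\sum_{j\le n}y_j\langle\phi(x_j),\mathbf a_{\mathsf{query}}\rangle$. By Lemma 11, the limiting loss is
$$\int(1-\lambda/4)^{2^L}d\mu_1\le\int_0^\infty\frac{e^{-2^L\lambda/4}}{\pi\sqrt\lambda}\,d\lambda\le2^{1-L/2}.$$
This is at most $\varepsilon$ for the stated number of blocks. ∎

## D Proofs of Theorem 6 and Corollary 7

With noisy labels, we can use Fisher information in place of the entropy potential.

Condition on $f_0$, and use the protocol of Section 3.1 with a large fixed $K$. Put $N=\lceil n/K\rceil$ and $\alpha=N/m\le1$. In this appendix, $O(\cdot)$ hides constants that do not depend on $K$, and all estimates hold for $d$ sufficiently large given $K$.

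Write $\theta=(w,u)$. After subtracting $f_0$, player $k$ has inputs $X_k$ and labels $y_k=\Phi_kw+\Psi_ku+\sigma\xi_k$. Let $A_k=\Phi_k^\top\Phi_k$. By (A1) and (A3),
$$\mathbb EA_k=\alpha I,\qquad\mathbb E\|\Phi_k\Phi_k^\top-I\|_F^2\le\alpha N,\qquad\mathbb E\|\Psi_k\Psi_k^\top-bI\|_F^2=o(N). \tag{11}$$

**Step 1: scores.** Following the localization idea in El Alaoui and Montanari (2022), we introduce weak side observations
$$Y_k=\sqrt\eta\,\Phi_k^\top\xi_k+\zeta_k,\qquad\zeta_k\sim\mathcal N(0,I_m),$$
where $\eta\in(0,\alpha]$ is chosen in Step 3. The players do not use them. Put $Y=(Y_1,\dots,Y_K)$ and $\mathcal G_t=(\theta,G_t,Y)$.

Given $(\theta,X_k)$, the density of $(y_k,Y_k)$ is proportional to $e^{\Lambda_k}$, where $\Lambda_k=-\frac12(\|\xi_k\|^2+\|\zeta_k\|^2)$. With $\Xi_k=[\Phi_k\ \Psi_k]$, differentiation in $\theta$ at fixed $(X_k,y_k,Y_k)$ gives
$$\nabla\Lambda_k=\sigma^{-1}\Xi_k^\top(\xi_k-\sqrt\eta\,\Phi_k\zeta_k),\qquad-\nabla^2\Lambda_k=\sigma^{-2}\Xi_k^\top(I+\eta\Phi_k\Phi_k^\top)\Xi_k .$$
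By (11), both $\mathbb E\|\nabla\Lambda_k\|^2$ and $-\mathbb E\operatorname{tr}\nabla^2\Lambda_k$ are $O(N)$. Denote the $w$ and $u$ components of $\nabla\Lambda_k$ by $T_k$ and $T_k'$.

The likelihood of $(G_t,Y)$ is proportional to $\prod_kF_{t,k}(\theta)$, where $F_{t,k}$ integrates $e^{\Lambda_k}$ over the data consistent with player $k$'s messages. The features are bounded, so $F_{t,k}$ is smooth, and
$$\nabla\log F_{t,k}=\mathbb E[\nabla\Lambda_k\mid\mathcal G_t],\qquad\nabla^2\log F_{t,k}=\mathrm{Cov}(\nabla\Lambda_k\mid\mathcal G_t)-\mathbb E[-\nabla^2\Lambda_k\mid\mathcal G_t]. \tag{12}$$
The moment bounds above make all terms in the integrations by parts below integrable. Define
$$\bar T_{t,k}=\mathbb E[T_k\mid\mathcal G_t],\qquad\bar T_{t,k}'=\mathbb E[T_k'\mid\mathcal G_t],\qquad\Gamma_{t,k}=\mathrm{Cov}(T_k\mid\mathcal G_t),\qquad\mathcal J_t=\frac1m\sum_k\mathbb E\|\bar T_{t,k}\|^2 .$$
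Then $\mathcal J_t=O(1)$. Also $\mathcal J_0=0$, because $Y$ is independent of $\theta$.

The triples $(X_k,\xi_k,\zeta_k)$ are independent of each other and of $\theta$. As in (R), they remain independent given $\mathcal G_t$. So $\bar T_{t,j}$ can be replaced by $T_j$ whenever it is paired, inside an expectation, with a function of $\mathcal G_t$ and the other triples. Since $T_j$ is centered, we obtain:

> **(O)** The vectors $\bar T_{t,j}$ are mutually orthogonal in $L^2$, and each is orthogonal to every function of $\theta$ and the other triples. For $j\ne k$, this persists after multiplication by a matrix depending on $X_k$.

**Step 2: the features remain isotropic.** Let $\bar A_{t,k}=\mathbb E[A_k\mid\mathcal G_t]$. We claim that, in the nuclear norm,
$$\mathbb E\|\bar A_{t,k}-\alpha I\|_*=o(m). \tag{13}$$
This matrix has trace zero, so it suffices to bound its positive part. Let $H$ project onto its positive eigenspace, and note that $H$ is a function of $\mathcal G_t$.

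For an input $x_i$ of player $k$, consider the event $\phi(x_i)^\top H\phi(x_i)-\operatorname{tr}H/m>\tau$. If $x_i$ and $\mathcal G_t$ were independent, its probability would be at most $2e^{-c_\tau d}$ by (A2). Data processing therefore bounds its true probability by $(\mathsf I(x_i;\mathcal G_t)+\log2)/(c_\tau d-\log2)$. Since the inputs are independent,
$$\sum_i\mathsf I(x_i;\mathcal G_t)\le\mathsf I(X_k;\mathcal G_t)\le\mathsf I(X_k;Y_k)+KLB\le\eta N/2+KLB=o(Nd).$$
Summing over $i$ gives $\mathbb E\operatorname{tr}H(\bar A_{t,k}-\alpha I)\le\tau N+o(N)$. As $\tau$ is arbitrary, (13) follows.

**Step 3: the scores are not aligned with the data.** Let $\Gamma^\circ_{t,k}=\mathrm{Cov}(\Phi_k^\top\xi_k\mid\mathcal G_t)$, which depends on $Y$ only through $Y_k$. The derivative formula for estimation in Gaussian noise (Payaró and Palomar, 2009) states that
$$\frac{d}{d\eta}\mathbb E\operatorname{tr}\Gamma^\circ_{t,k}=-\mathbb E\operatorname{tr}(\Gamma^\circ_{t,k})^2 .$$
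The expected trace lies in $[0,N]$. Integrating over $(0,\alpha]$, we can therefore choose one $\eta$ such that $\mathbb E\operatorname{tr}(\Gamma^\circ_{t,k})^2\le K(L+1)m$ for all $t$ and $k$.

Now $\sigma T_k=\Phi_k^\top\xi_k-\sqrt\eta A_k\zeta_k$, and the last term has mean square $O(\alpha N)$. So $\Gamma_{t,k}$ is at most $2\sigma^{-2}\Gamma^\circ_{t,k}$ plus a positive semidefinite matrix of expected trace $O(\alpha N)$. Using $(2x-a)_+\le x^2/a$ with a large constant $a=a(K)$, we get
$$\mathbb E\operatorname{tr}(\Gamma_{t,k}-aI)_+=O(\alpha N). \tag{14}$$
Truncating the eigenvalues of $\Gamma_{t,j}$ at $a$, and applying (13) and (14), gives
$$\mathbb E\operatorname{tr}(\bar A_{t,k}\Gamma_{t,j})\ge\alpha\,\mathbb E\operatorname{tr}\Gamma_{t,j}-O(\alpha^2N).$$
For $j\ne k$, conditional independence and (11) then yield
$$\mathbb E\|\Phi_k\bar T_{t,j}\|^2=\mathbb E\|\Phi_kT_j\|^2-\mathbb E\operatorname{tr}(\bar A_{t,k}\Gamma_{t,j})\le\alpha\,\mathbb E\|\bar T_{t,j}\|^2+O(\alpha^2N).$$

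Fix $k$ and $t<L$, and put $s=\sum_{j\ne k}\bar T_{t,j}$ and $s'=\sum_{j\ne k}\bar T'_{t,j}$. We have
$$\mathbb E\|\Phi_ks\|^2\le N\mathcal J_t+O(\alpha N),\qquad\mathbb E\|\Psi_ks'\|^2=o(N). \tag{15}$$
The first bound follows from the previous display and (O). The second follows from (A3) and
$$\mathbb E\|\Psi_k\bar T'_{t,j}\|^2\le\mathbb E\|\Psi_kT_j'\|^2\le N\,\|\mathbb E[\psi\psi^\top]\|_{\rm op}\,\mathbb E\|T_j'\|^2 .$$

**Step 4: one round.** Obtain $\hat\Phi$ and $\hat\Psi$ from $\Phi_k$ and $\Psi_k$ by clipping their singular values at $1$ and $\sqrt b$, respectively. Set
$$g=\bar T_{t+1,k},\qquad e=(1+\mathcal J_t)^{-1},\qquad\nu=\sigma^2+b+e,\qquad D=[\,e\hat\Phi\ \ \hat\Psi\,].$$
Condition on $(X_k,y_k,G_t,Y)$. This fixes $M_{t+1,k}$, so $g=\nabla_w\log F_{t+1,k}$ becomes a function of $\theta$ alone. The posterior of $\theta$ has score $\mathcal S=(-w+T_k+s,\ -u+T_k'+s')$. Integration by parts gives
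$$\mathbb E\langle\hat\Phi g,D\mathcal S\rangle=-\mathbb E\operatorname{tr}\big([\hat\Phi\ \ 0]\,\nabla^2\log F_{t+1,k}\,D^\top\big)=O(\sqrt\alpha N). \tag{16}$$

To justify the last estimate, let $\Omega$ be either of the two positive semidefinite matrices in the second formula of (12), at time $t+1$. Then $\mathbb E\operatorname{tr}(D\Omega D^\top)=O(N)$. By Cauchy–Schwarz, it suffices to show that $\mathbb E\operatorname{tr}(\hat\Phi^\top\hat\Phi\,\Omega_{ww})=O(\alpha N)$. We use $\hat\Phi^\top\hat\Phi\preceq A_k$ and $\hat\Phi^\top\hat\Phi\preceq I$.

- If $\Omega_{ww}=\Gamma_{t+1,k}$, its part truncated at $a$ contributes at most $\alpha\,\mathbb E\operatorname{tr}\Gamma_{t+1,k}+o(m)$ by (13). The remainder is bounded by (14).
- If $\Omega_{ww}=\sigma^{-2}\mathbb E[A_k+\eta A_k^2\mid\mathcal G_{t+1}]$, then (13) gives the bound $\sigma^{-2}(\alpha N+o(m)+\eta\,\mathbb E\operatorname{tr}A_k^2)$.

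Both are $O(\alpha N)$, which proves (16).

Write $\approx$ for equality up to a vector of mean square $O(\alpha N)$. From (11) and (15),
$$T_k\approx\hat\Phi^\top\xi_k/\sigma,\qquad\hat\Phi T_k\approx\xi_k/\sigma,\qquad\hat\Psi T_k'\approx b\,\xi_k/\sigma,\qquad\hat\Psi s'\approx0 .$$
Therefore
$$\nu\,\xi_k/\sigma\approx D\mathcal S+V,\qquad\text{where }V=\sigma\xi_k+\hat\Psi u+e\hat\Phi w-e\hat\Phi s .$$
The four terms of $V$ are orthogonal in $L^2$, by independence and (O). With (15), this gives
$$\mathbb E\|V\|^2\le N\big(\sigma^2+b+e^2(1+\mathcal J_t)\big)+O(\alpha N)=\nu N+O(\alpha N).$$
Since $\mathbb E\|g\|^2=\mathbb E\langle g,T_k\rangle=O(N)$, we conclude from (16) that
$$\nu\,\mathbb E\|g\|^2=\mathbb E\langle\hat\Phi g,V\rangle+O(\sqrt\alpha N)\le\frac\nu2\,\mathbb E\|g\|^2+\frac N2+O(\sqrt\alpha N).$$
Rearranging and summing over $k$,
$$\mathcal J_{t+1}\le\frac\delta{\sigma^2+b+(1+\mathcal J_t)^{-1}}+O(\sqrt\alpha).$$
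The fraction is increasing and Lipschitz in $\mathcal J_t$. By induction, $(1+\mathcal J_L)^{-1}\ge\mathcal E_L-O(\sqrt\alpha)$.

**Step 5: the risk.** Let $(\hat w,\hat u)=\mathbb E[\theta\mid G_L]$. By (A1),
$$\mathcal R\ge\frac1m\mathbb E\|w-\hat w\|^2+b-\mathbb E\big[\hat u^\top\mathbb E[\psi\psi^\top]\,\hat u\big].$$
The data depend on $u$ through only $n$ linear functionals, so $\mathbb E\|\hat u\|^2\le n$. The last term is thus $o(1)$ by (A3).

Integration by parts under the posterior given $(G_L,Y)$ shows that $\mathbb E\langle w-\hat w,\ w-\sum_k\bar T_{L,k}\rangle=m$. By (O), the second vector has mean square $m(1+\mathcal J_L)$. Cauchy–Schwarz gives the van Trees bound $\mathbb E\|w-\hat w\|^2\ge m/(1+\mathcal J_L)$. All estimates are uniform in the value of $f_0$. Letting $d\to\infty$ and then $K\to\infty$ proves the lower bound.

**Attainment.** Suppose $f_0=0$. Let the first feed-forward layer compute $\phi$, and let attention layer $t$ have state $\Phi^\top(\Phi\Phi^\top)^{t-1}y\in\mathbb R^m$. From it, each example obtains its entry of $(\Phi\Phi^\top)^ty$, and the query obtains $\langle\phi(x_{\mathsf{query}}),A^{t-1}\Phi^\top y\rangle$. The last feed-forward layer can therefore predict with $g(A)\Phi^\top y$ for any polynomial $g$ of degree less than $L$.

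Apply Lemma 11 with $\epsilon=\Psi u+\sigma\xi$, whose covariance satisfies the hypothesis by (A3). The best $g$ has limiting risk $b+\mathcal E_L$. The rounding argument of Lemma 10 applies to the layers after $\phi$ is computed, and gives $B=O(m\log d)$. ∎

**Proof of Corollary 7.** Take $\phi=\phi_p$. Let $\psi$ list $\sqrt{a_k}\,\phi_k$ for $p<k\le d$, and put all remaining degrees into $f_0$. Then (A1) and (A3) follow from orthogonality of spherical harmonics and $\dim\phi_p/\dim\phi_{p+1}\to0$.

By the addition formula, $\langle\phi(x),\phi(x')\rangle$ is a polynomial of degree $p$ in $\langle x,x'\rangle$, bounded by one on $[-1,1]$. Markov's inequality bounds its derivative by $p^2$, so $\phi$ is $p$-Lipschitz. Lévy's inequality gives (A2), and Theorem 6 gives the lower bound.

For the upper bound, the attainment argument applies unchanged with all degrees above $p$ placed in $\epsilon$. It remains to remove the degrees below $p$, if any are present. Let $k_0$ be the reproducing kernel of these harmonics, so that $k_0(x,x)=m_0=O(m/d)$.

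One extra layer, of state size $m_0$, computes $\frac1n\sum_iy_i\,k_0(x_i,x)$ at every token. At an independent point, this is an unbiased estimate of the low-degree part of $f$, with mean squared error at most $m_0\,\mathbb Ey_1^2/n=O(1/d)$. At an example, the term contributed by that example changes this bound only by $O(m_0^2/n^2)$. Subtract the estimate from the labels, and add it back to the estimate of $f(x_{\mathsf{query}})$. The remaining label error satisfies the hypotheses on $e$ in Lemma 11, so the limiting risk is $b+\mathcal E_L$. ∎
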